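# Polylogarithmic Discretization Levels for MDPs with Unawareness in Robotics

Claude

*Autonomous unpublished manuscript*

## Abstract

Rong, Halpern, and Saxena discretize a robot's actions as sequences of basic actions. They bound learning time in terms of the first discretization level that allows accuracy $\alpha$. We ask how large this level is when a robot with smooth nonlinear dynamics must reach a target in a fixed time. Rounding a continuous action to $n$ time slices gives error $O(1/n)$, which suggests a level of order $1/\alpha$. We prove that a generic robot reaches an interior target with error $\exp(-n^c)$, even with only two commands per motor. A level polylogarithmic in $1/\alpha$ therefore suffices. For analytic robots, we also characterize when the error decays faster than every power of $n$. As a consequence, a generic robot with a $d$-dimensional state and no model or teacher can discover an $\alpha$-accurate repertoire of actions in $\tilde O(\alpha^{-d})$ trials, which is nearly the size of the smallest such repertoire.

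## 1 INTRODUCTION

A robot is usually driven by a clock, and at each tick every motor receives one of finitely many commands. A movement of bounded duration is then a finite word. The designer must choose the clock rate and the number of commands. If they are too small, no word performs the task well. If they are too large, there are too many words to search.

Rong, Halpern, and Saxena (2016), henceforth RHS, study this tradeoff using *MDPs with unawareness* (MDPUs). Their robot explores a sequence of discretization levels. Its learning time is polynomial in the number of potential actions at the first level $l$ that supports near-optimal behavior. They obtain $l$ from a continuity argument, which gives no bound on it.

How large is $l$? The natural estimate comes from rounding a good continuous action. With $n$ time slices, this changes the outcome by $O(1/n)$. The resulting level is of order $1/\alpha$, and it contains exponentially many actions. But rounding tries only one of these actions. Another might end much closer to the target.

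We show that this is what normally happens. We consider the task of reaching a state in the interior of the reachable set, and prove three results.

First, analytic robots come in two kinds, distinguished by a rank condition on Lie brackets. For one kind, the error decays only polynomially at almost every target. For the other, it decays faster than every power of $n$.

Second, under a stronger condition that still holds generically, the error is at most $\exp(-n^c)$. This is our main result. It makes $l$ polylogarithmic in $1/\alpha$, and brute-force search quasi-polynomial. It can be viewed as a Solovay–Kitaev theorem for nonlinear control, with bounded total time, no inverse motions, and no underlying finite-dimensional group.

Third, the robot can find these accurate actions by itself, with a number of trials close to the number of actions it needs to know.

## 2 DISCRETIZED ACTIONS: A REVIEW

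In an MDPU (Halpern, Rong, and Saxena 2010), the decision maker starts out aware of only some actions, and may discover others by exploring. In the robotic version of RHS, a *basic action* is a vector of motor commands. An *action* is a piecewise continuous path of basic actions, of length at most $T$.

Level $i$ specifies a finite set of basic actions and a slice length $t_i$. Its set $A_i'$ of *potential actions* consists of the sequences of at most $T/t_i$ of these basic actions. An action is *useful* if it changes the state without destroying the robot or making it uncontrollable.

Let $l$ be the first level whose optimal policy is $(\alpha/2)$-optimal for the continuous problem. RHS show that brute-force exploration finds an $\alpha$-optimal policy in time polynomial in $l$, $|A_l'|$, and the other parameters of that level. With a teacher who keeps the discovery probability above a constant, $|A_l'|$ can be replaced by the number of useful actions.

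RHS also discretize states. Our question concerns their action sets, so we evaluate each discretized action in the true dynamics.

## 3 ANALYZING THE FIRST ADEQUATE LEVEL

**Dynamics:** The state is $x\in\mathbb R^d$, where $d\ge2$, and the basic actions are $a\in[-1,1]^m$. The robot starts at $x_0$ and obeys
$$\dot x=X_a(x)=f_0(x)+\sum_{i=1}^m a_if_i(x).$$
The fields $f_i$ are smooth, with bounded derivatives of each positive order. A bounded open set $\Omega\ni x_0$ consists of the states in which the robot has not fallen. An action is *safe* if its state path stays in $\Omega$.

**Levels:** Level $n\ge2$ has slices of length $h=T/n$, and $n$ equally spaced commands per motor, including $\pm1$. Thus $|A_n'|\le2n^{mn}$. A *word* is a sequence of corners $a\in\{-1,1\}^m$, each held for one slice. Our upper bounds use only words, while our lower bounds apply to all of $A_n'$.

**Targets:** The robot plays one action and is penalized by the distance from its end state to a target $y$. Let $e_n(y)$ be the least penalty of a safe action in $A_n'$. For a safely reachable target, the first adequate level is
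$$l(\alpha)=\min\{n:e_n(y)\le\alpha\}.$$

We call $y$ *interior* if there is a compact $F\subset\Omega$ with the following property. For all $(t,y')$ close enough to $(T,y)$ with $t\le T$, some action of length $t$ reaches $y'$ along a path in $F$. For example, suppose that a safe action of length $T$ stays bounded away from the motor limits, and that the linearized dynamics along it are controllable. Its end state is then interior, by the implicit function theorem.

**Brackets:** A *bracket of length $p$* is a field $[X_{a_p},[\cdots,[X_{a_2},X_{a_1}]]]$, where the $a_j$ are corners. Let $\mathcal L_q$ be the linear span of the brackets of length at least $q$, and let $\mathcal L_q(x)$ be its set of values at $x$. Brackets of the $f_i$ give the same spaces. Informally, $\mathcal L_2(x)$ contains the directions in which the robot can move by *reordering* its commands.

**Theorem 3.1:**

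*(a) If $y$ is interior and $\mathcal L_2(y)=\mathbb R^d$, then $e_n(y)=O(n^{-q})$ for every $q$.*

*(b) If the $f_i$ are real analytic, then $\dim\mathcal L_2(x)$ is the same at all reachable states. If this dimension is less than $d$, then almost every $y$ satisfies $e_n(y)\ge n^{-2m-3}$ for all large $n$.*

All proofs are in the appendix. Theorem 3.1 leaves an analytic robot two possibilities. Either $l(\alpha)=\alpha^{-o(1)}$ at every interior target, or $l(\alpha)=\alpha^{-\Omega(1)}$ at almost every one.

**Jacobians:** An action moves nearby starting states too, and the Jacobian of the resulting map describes how it shears them. Our stronger condition says that reordering commands can adjust this shear as well as the end state.

Write $A^\circ$ for the traceless part of a matrix $A$. Let $G=SL_d(\mathbb R)$, with Lie algebra $\mathfrak g$. If all the matrices $Df_i(x)^\circ$ lie in the symplectic Lie algebra, as they do for Hamiltonian robots, we may instead take $G$ to be the symplectic group.

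**Definition 3.2:** The *jet condition* holds at $y$ if
$$\{(Z(y),DZ(y)^\circ):Z\in\mathcal L_2\}=\mathbb R^d\times\mathfrak g .$$

With $G=SL_d(\mathbb R)$, this condition is generic, even for one motor. To see this, take $f_0=\partial_1$, so that $\partial_1^jf_1\in\mathcal L_2$ for $j\ge1$. For odd $j<2(d^2+d)$, the values and first derivatives of these fields at $y$ are distinct Taylor coefficients of $f_1$, so they can be chosen to span. Hence the condition can fail only when a certain nonzero polynomial in the Taylor coefficients of $f_0,f_1$ at $y$ vanishes.

**Theorem 3.3:** *If $y$ is interior and the jet condition holds at $y$, then there is a $c>0$ such that*
$$e_n(y)\le\exp(-n^c)$$
*for all large $n$. The bound is achieved by words of length $n$ whose paths lie in a fixed compact subset of $\Omega$, and it holds uniformly for targets near $y$.*

It follows that
$$l(\alpha)\le\log^{O(1)}(1/\alpha)\qquad\text{and}\qquad|A'_{l(\alpha)}|\le\exp\bigl(\log^{O(1)}(1/\alpha)\bigr).$$
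Only the power of the logarithm can be improved. Indeed, the points within $n^{-mn}$ of a level-$n$ end state have total volume $O(n^{-mn})$. By Borel–Cantelli, $l(\alpha)=\Omega(\log(1/\alpha)/\log\log(1/\alpha))$ at almost every target.

The proof works like a vernier scale. Suppose that the robot can adjust its state with precision $\delta$. It makes several adjustments in succession, and applies a small shear between each one and the next. For suitable shears, the combined adjustments are much more finely spaced than $\delta$. The shears must become more precise too, and the same device accomplishes this, with conjugation in place of shearing. Each round multiplies both the number of correct digits and the length of the word by constants.

**Exploration:** In a *trial*, the robot is reset to $x_0$, plays a word, and observes its end state and whether it fell. Consider the following method, run for $n=2,3,\ldots$ in turn.

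Divide the state space into cubes of side $\alpha/n^2$, and let $\mathcal W_0$ contain only the empty word. For $j<n$, obtain $\mathcal W_{j+1}$ by trying all one-letter extensions of the words in $\mathcal W_j$, discarding the unsafe ones, and keeping one word for each cube reached.

**Theorem 3.4:** *Let $Y$ be a compact set of interior targets at which the jet condition holds, and let $\alpha$ be small. After $\alpha^{-d}\log^{O(1)}(1/\alpha)$ trials, this method has found, for every $y\in Y$, a safe word ending within $\alpha$ of $y$. It uses only levels up to $\log^{O(1)}(1/\alpha)$.*

If $Y$ has positive volume, any repertoire with this accuracy contains $\Omega(\alpha^{-d})$ actions. So the robot needs only polylogarithmically many trials per action that it must become aware of.

## 4 BALANCING ON ONE ANKLE

### 4.1 The continuous problem

Consider a rigid body standing on a motorized ankle, with lean angle $\theta$:
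$$\dot\theta=\omega,\qquad\dot\omega=\Gamma\sin\theta-\kappa\theta-\mu\omega+a .$$
Here $\Gamma$ measures gravity and $\mu$ measures damping. If $\kappa>0$, the command $a$ specifies a target position, as in the experiments of RHS. If $\kappa=0$, it specifies a torque. The linearization is controllable along every path. Hence every safe action of length $T$ with $\sup|a|<1$ ends at an interior target.

### 4.2 Discretizations

Put $\chi=\Gamma\sin\theta-\kappa\theta$. We have
$$Z_1=[f_1,f_0]=\partial_\theta-\mu\partial_\omega,\qquad[Z_1,f_0]+\mu Z_1=\chi'\partial_\omega .$$
Suppose that $\Gamma\ne0$, and fix an angle $\theta_0$. Bracketing with $Z_1$ gives $\chi''\partial_\omega$ and $\chi'''\partial_\omega$. So, with $\varphi=\sin(\theta-\theta_0)$, the space $\mathcal L_2$ contains
$$Z_2=\varphi'\partial_\omega,\qquad Z_3=\varphi\,\partial_\omega,\qquad Z_4=[Z_3,f_0]+\mu Z_3=\varphi\,\partial_\theta-\omega\varphi'\partial_\omega .$$
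It also contains $Z_5=[f_0,Z_4]$, whose $\theta$-component is $2\omega\varphi'$.

On $\mathbb R^2\times\mathfrak g$, use the coordinates $(Z^\theta,\ Z^\omega,\ \partial_\theta Z^\omega,\ \partial_\theta Z^\theta-\partial_\omega Z^\omega,\ \partial_\omega Z^\theta)$. At $\theta=\theta_0$, the five fields give
$$(1,-\mu,0,0,0),\quad(0,1,0,0,0),\quad(0,0,1,0,0),\quad(*,*,*,2,0),\quad(*,*,*,*,2).$$
Thus the jet condition holds everywhere.

If $\Gamma=0$, then $\mathcal L_2$ is spanned by $Z_1$ and $\kappa\partial_\omega$. Our theorems give the following bounds.

| Ankle | First adequate level, for small $\alpha$ |
|---|---|
| With gravity | At most $\log^{O(1)}(1/\alpha)$, at every interior target |
| No gravity, position commands | At most $\alpha^{-o(1)}$, at every interior target |
| No gravity, torque commands | At least $\alpha^{-1/5}$, at almost every target |

In the last row, $\omega+\mu\theta$ just adds up the commands, so it takes few values. Gravity removes this obstruction, and lowers the required level superpolynomially.

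## 5 RELATED WORK

Three lines of work bear on the accuracy of finitely many commands.

- The first rounds continuous controls. Sager, Bock, and Diehl (2012) prove the $O(1/n)$ bound for *sum-up rounding*. First-order bounds of this kind remain the basis of recent work on binary control (Fei et al. 2023; Makarow and Kirches 2024). They control the entire path and need no bracket condition. We know of no earlier superpolynomial bound on end-state error for general nonlinear systems in fixed time. Bicchi, Marigo, and Piccoli (2002) study whether quantized systems have dense or discrete reachable sets when time is unbounded.

- The second is sigma-delta quantization, in which Güntürk (2003) achieves exponential accuracy with one-bit samples. There the reconstruction is a linear filter chosen by the designer. Our words are applied to a given nonlinear system.

- The third is the Solovay–Kitaev theorem, which gives words of polylogarithmic length in suitable Lie groups; see Kuperberg (2023) for its history and a sharper exponent. Inverse-free algorithms are due to Bouland and Giurgică-Tiron (2021) and Bouland, Shyaka, and Zhang (2026). These results concern fixed generators of a finite-dimensional group. Our generators tend to the identity as $n$ grows, and their fields typically generate an infinite-dimensional Lie algebra. Theorem 3.1(b) is the analogue of the counting obstruction for groups with an abelian quotient, which Kuperberg discusses.

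Our proofs borrow several ideas. Steering with brackets goes back to the Chow–Rashevskii theorem, and the words in Lemma A.2 are modeled on the identities of Mal'cev (1953) for nilpotent semigroups. The recursion on precision follows Solovay and Kitaev.

Using linear parts to smooth the distribution of translations is central to the work of Varjú (2015) on random isometries. Drogin and Hernández (2026) obtain superpolynomial scales for planar isometries, and He and de Saxcé (2021) prove general sum-product theorems for representations. The averaging in Lemma A.4 is in the spirit of Kaufman's (1968) proof of the projection theorem. The additional difficulty here is that each word has a dilation and higher derivatives that we cannot control, and the recursion must close without them.

Finally, keeping one trajectory per cell is the planning method of Barraquand and Latombe (1993). The new part of Theorem 3.4 is that polylogarithmic depth suffices.

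## 6 CONCLUSION

For generic reaching problems, the first adequate discretization level is polylogarithmic in the inverse error. Rounding requires either a clock rate or a motor resolution polynomial in $1/\alpha$, and our results show that neither is necessary.

The results are asymptotic, and our exponent is small: $c=\Omega(1/(sd^2\log d))$ if brackets of length at most $s$ verify the jet condition. They assume smooth deterministic dynamics, and do not cover impacts, boundary targets, or rewards that depend on the whole path. We do not know whether $c$ can be taken close to $1$, or whether $\mathcal L_2(y)=\mathbb R^d$ alone gives a polylogarithmic level for analytic robots.

## Appendix

We identify a word with the diffeomorphism that it induces. Implied constants may depend on the system, the target, and the order $q$, but never on $h$ or on the parameter $R$ introduced below. By Gronwall's inequality, a composition of forward and backward flows of total duration $t=O(1)$ has Jacobian $I+O(t)$ and bounded second derivatives.

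### A.1 Steering by reordering

We begin with the known rounding bound.

**Lemma A.1:** *For every action whose length is a multiple of $h$, there is a word of the same duration whose path stays within $O(h)$ of the action's path.*

**Proof:** Let $a$ be the action. On each slice, choose the sign $\bar a_i$ to make $\Delta_i(t)=\int_0^t(a_i-\bar a_i)$ as small as possible in absolute value at the end of the slice. Then $\Delta_i=O(h)$ throughout. The two paths satisfy
$$x(t)-\bar x(t)=\int_0^t\bigl(X_{\bar a}(x)-X_{\bar a}(\bar x)\bigr)+\sum_i\int_0^tf_i(x)\dot\Delta_i .$$
The last sum is $O(h)$, by integration by parts. Gronwall's inequality finishes the proof. ∎

The next two lemmas are local, and hold for any finite family of smooth fields. Write $w^\tau$ for the map obtained by holding each letter of $w$ for time $\tau$.

**Lemma A.2:** *For each bracket $Z$ of length $p\ge2$, there are words $u,v$ of equal length such that, locally uniformly in $x$,*
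$$v^\tau(x)=u^\tau(x)+\tau^pZ(x)+O(\tau^{p+1}).$$

**Proof:** View the fields as differential operators. For $w=a_1\cdots a_j$ and a smooth function $\varphi$, the Taylor series in $\tau$ of $\varphi\circ w^\tau$ is $\Sigma(w)\varphi$, where $\Sigma(w)=e^{\tau X_{a_1}}\cdots e^{\tau X_{a_j}}$. So it suffices to arrange that $\Sigma(v)-\Sigma(u)=\tau^pZ+O(\tau^{p+1})$.

For $Z=[X_a,X_b]$, take $v=ab$ and $u=ba$. Now suppose that $u,v$ work for $Z$. For any word $w$, let $\bar w$ be the sum of the fields of its letters. Then
$$\Sigma(uwv)-\Sigma(vwu)=\tau^{p+1}[\bar u+\bar w,Z]+O(\tau^{p+2}).$$
Applying this with $w=a$ and with $w$ empty shows that $v'=(uav)(vu)$ and $u'=(vau)(uv)$ work for $[X_a,Z]$. ∎

**Lemma A.3:** *Suppose that brackets with lengths in $[q,s]$, where $q\ge2$, span the tangent space at $x_*$. There is a neighborhood $U$ of $x_*$ such that, for all small $h$ and $\rho$, some word $w_0$ of duration $O(\rho^{1/s})$ has the following property. Whenever $x,x'\in U$ and $|x-x'|\le\rho$, there is a word $w$ of the same length as $w_0$ with*
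$$|w(x)-w_0(x')|=O(h^q).$$

**Proof:** Choose such brackets $Z_1,\ldots,Z_N$, of lengths $p_i$, that form a basis at $x_*$. Use coordinates in which this is the standard basis, and use the maximum norm. Let $u_i,v_i$ be given by Lemma A.2.

We describe a stage that reduces a difference of size at most $\epsilon$ to size at most $3\epsilon/4$, for $C_0h^q\le\epsilon\le\rho$. Let $\tau_i$ be the largest multiple of $h$ with $\tau_i^{p_i}\le\epsilon/2$. Since $p_i\ge q$, we have $\tau_i/h\ge(C_0/2)^{1/s}-1$. So the ratio of $\tau_i^{p_i}$ to $\epsilon/2$ is as close to $1$ as we like if $C_0$ is large.

During the stage, $w_0$ plays $u_1v_1\cdots u_Nv_N$, holding the letters of $u_iv_i$ for time $\tau_i$. In place of $u_iv_i$, the word $w$ plays $v_iv_i$ if the $i$th coordinate of the difference at the start of the stage is negative, and $u_iu_i$ otherwise.

By Lemma A.2, this shifts each coordinate by $\epsilon/2$ against its sign, up to errors. The errors come from the rounding of $\tau_i$, the variation of $Z_i$, the Taylor remainders, and the Jacobians $I+O(\epsilon^{1/s})$. They total at most $\epsilon/4$ if $C_0$ is large and $U$ and $\rho$ are small.

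Run the stages with $\epsilon=\rho,\frac34\rho,\ldots$ until $\epsilon<C_0h^q$. Their durations sum to $O(\rho^{1/s})$, so all paths do remain near $x_*$. ∎

**Proof of Theorem 3.1(a):** For each corner $a$, choose $Z_a\in\mathcal L_2$ with $Z_a(y)=X_a(y)$. The fields $X_a-Z_a$ vanish at $y$, and hence so do all their brackets. A bracket of length $p$ in these fields differs from the corresponding bracket in the $X_a$ by an element of $\mathcal L_{p+1}$. Therefore $\mathcal L_p(y)=\mathcal L_{p+1}(y)$, and so $\mathcal L_q(y)=\mathbb R^d$ for all $q$.

Apply Lemma A.3 at $y$ with $\rho=\sqrt h$. The duration $\tau$ of $w_0$ tends to $0$, so $x'=w_0^{-1}(y)$ tends to $y$. Since $y$ is interior, an action of length $T-\tau$ reaches $x'$ within $F$. By Lemma A.1, a word of that duration ends within $O(h)$ of $x'$. Append the word $w$ from Lemma A.3. The result ends within $O(h^q)$ of $y$, and its path stays within $o(1)$ of $F$. ∎

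**Proof of Theorem 3.1(b):** We use two standard facts (Agrachev and Sachkov 2004, Chapters 5 and 10). A module generated by analytic vector fields is locally finitely generated. Also, by Filippov's theorem, the set $\mathcal R$ of states reachable in time at most $T$ by measurable controls is compact.

Let $\Phi_t$ be the flow of a measurable control, and put $x(t)=\Phi_t(x_0)$. For every smooth field $Z$,
$$\frac d{dt}\,D\Phi_t(x_0)^{-1}Z(x(t))=D\Phi_t(x_0)^{-1}[X_{a(t)},Z](x(t)).\tag{1}$$
Applied to local generators of $\mathcal L_2$, this is a closed linear system of differential equations, so the span of these vectors is constant. Thus $D\Phi_t(x_0)$ maps $\mathcal L_2(x_0)$ onto $\mathcal L_2(x(t))$. In particular, $\dim\mathcal L_2$ has a constant value $r$ on $\mathcal R$.

Suppose that $r<d$. If $\mathcal R$ has measure zero, almost every $y$ is at positive distance from it, and we are done. Otherwise, all $(r+1)$-minors of fields in $\mathcal L_2$ vanish on a set of positive measure, and hence everywhere. So $\mathcal L_2$ has rank exactly $r$ near $\mathcal R$, and Frobenius's theorem gives a foliation there.

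Put two actions in the same *class* if they have the same length $t$ and the same integral. Given $a,a'$ in one class, let $a^\sigma=a+\sigma(a'-a)$ for $\sigma\in[0,1]$, and let $\Delta(\tau)=\int_0^\tau(a'-a)$. The derivative of the end state with respect to $\sigma$ is
$$\sum_i\int_0^tD\Phi_tD\Phi_\tau^{-1}f_i\,\dot\Delta_i\,d\tau=-\sum_i\int_0^tD\Phi_tD\Phi_\tau^{-1}[X_{a^\sigma},f_i]\,\Delta_i\,d\tau,$$
where we used (1) and $\Delta(0)=\Delta(t)=0$. This vector is bounded and tangent to the foliation. So the end states of a class are joined by curves of length $O(1)$ that lie in $\mathcal R$ and in one leaf.

By compactness, there is an $r_0>0$ such that leaf balls of radius $r_0$ centered in $\mathcal R$ are uniformly bi-Lipschitz to subsets of the unit ball of $\mathbb R^r$. The part of such a ball in $\mathcal R$ is covered by $O(1)$ leaf balls of radius $r_0/2$ centered in $\mathcal R$. Advancing along the curves by $r_0/2$ at a time, we cover the end states of a class by $O(1)$ of these balls. Their $\epsilon$-neighborhood therefore has volume $O(\epsilon^{d-r})=O(\epsilon)$.

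Level $n$ has at most $n^{2m+1}$ classes, since there are $n$ lengths and, for each length, at most $n^2$ values of each coordinate of the integral. So $\{y:e_n(y)<n^{-2m-3}\}$ has volume $O(n^{-2})$. The claim follows from Borel–Cantelli. ∎

### A.2 The vernier lemma

From here on, put
$$\varepsilon=\frac1{20d^2},\qquad k=8(d^2+2),\qquad K=R^\varepsilon,$$
where $R$ is a large parameter. Let $2\le N\le d^2$.

A *homothety* of $\mathbb R^N$ will mean a map $v\mapsto\lambda v+b$ with $\lambda\in[1/2,2]$ and $|b|\le2R$. A set of homotheties is a *net* if each point of norm at most $R$ is within distance $1$ of one of their translation parts. The dilations in a net may be arbitrary.

A random $N\times N$ matrix $M$ is *spread* if $\|M^{\pm1}\|\le2$ and
$$\Pr\bigl[\,|M^\top\xi-\zeta|\le1/R\,\bigr]\le R^{-3/2}\quad\text{for all unit vectors }\xi\text{ and all }\zeta.\tag{2}$$

**Lemma A.4:** *Let $M$ be spread, let $\mathcal H_1,\ldots,\mathcal H_k$ be nets, and let $|v_0|\le R$. For each $j\le k$ and each value of $M$, let $Q_{j,M}$ be any homothety. If $R$ is large enough in terms of $d$, there are values $M_1,\ldots,M_k$ and a point $v_*=O(R)$ with the following property. Every point within $\sqrt K$ of $v_*$ is within $O(1/K)$ of a point*
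$$(H_kQ_{k,M_k}M_k)\cdots(H_1Q_{1,M_1}M_1)\,v_0,\qquad H_j\in\mathcal H_j.\tag{3}$$

**Proof:** We construct a measure supported near the points (3), and show that its Fourier transform is very small on a wide annulus.

*Randomization.* Thin each net so that its translation parts form a maximal $1$-separated subset. At least $\Omega(R^N)$ maps remain. Split $[1/2,2]$ into $S=\lceil RK\rceil$ equal intervals. Obtain $\bar H_j$ by choosing a uniform element of the thinned net, and then resampling its dilation uniformly within its interval.

Let $\bar M=M+E$, where $E$ is independent of $M$ and has independent entries uniform in $[-1/(NS),1/(NS)]$. Then $\|E\|\le1/S$ and $\|\bar M^{\pm1}\|\le3$. For a unit vector $\xi$, the coordinates of $E^\top\xi$ are independent and have densities $O(S)$. By (2), the density of $\bar M^\top\xi$ is therefore
$$O(S^NR^{-3/2}).\tag{4}$$

We choose values $(M_j,\bar M_j)$ one at a time. Let $\nu_0$ be the point mass at $v_0$. Let $\nu_j$ be the law of $\bar H_jQ_{j,M_j}\bar M_jv$, where $v\sim\nu_{j-1}$ is independent of $\bar H_j$. All these measures are supported in a ball of radius $O(R)$. Undoing the perturbations moves each point of $\operatorname{supp}\nu_k$ by $O(R/S)=O(1/K)$ to a point of the form (3).

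*Decay.* Write $\hat\nu(\xi)=\int e^{i\xi\cdot v}d\nu(v)$, and set
$$\mathcal A_j=\{\xi:12^{j-k}/K\le|\xi|\le2\cdot12^{k-j}K^2\},\qquad\mathcal E_j=\int_{\mathcal A_j}|\hat\nu_j|^2 .$$
For each of the $S$ intervals $I$, let $\mu_I$ be the law of the translation part of $\bar H_j$, restricted to the event that its dilation lies in $I$. If $t$ is the dilation of $Q_{j,M_j}$, then
$$|\hat\nu_j(\xi)|\le\sum_I|\hat\mu_I(\xi)|\,\frac1{|I|}\int_I|\hat\nu_{j-1}(\lambda t\bar M_j^\top\xi)|\,d\lambda .$$
By Cauchy–Schwarz,
$$|\hat\nu_j(\xi)|^2\le\Bigl(\sum_I|\hat\mu_I(\xi)|^2\Bigr)\cdot2S\int_{1/4}^4|\hat\nu_{j-1}(\lambda\bar M_j^\top\xi)|^2\,d\lambda.\tag{5}$$
The right side no longer involves $Q_{j,M_j}$.

For $\xi\in\mathcal A_j$ and $\lambda\in[1/4,4]$, the random vector $\lambda\bar M^\top\xi$ lies in $\mathcal A_{j-1}$. By (4), it has density $O(K^NS^NR^{-3/2})$. So the integral in (5) has expectation $O(K^NS^NR^{-3/2})\,\mathcal E_{j-1}$ over $\bar M_j$.

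For any finite $1$-separated set $P$ and any $\Lambda\ge1$,
$$\int_{|\xi|\le\Lambda}\Bigl|\sum_{b\in P}e^{i\xi\cdot b}\Bigr|^2d\xi=O(\Lambda^N|P|).$$
This follows from Plancherel's theorem, applied to the indicator of the disjoint balls of radius $1/(2\Lambda)$ around the points of $P$. Hence $\int_{\mathcal A_j}\sum_I|\hat\mu_I|^2=O(K^{2N}R^{-N})$.

Integrating (5) and averaging, we find a value $(M_j,\bar M_j)$ for which
$$\mathcal E_j\le O\bigl(S^{N+1}K^{3N}R^{-N-3/2}\bigr)\mathcal E_{j-1}=O\bigl(K^{4N+1}R^{-1/2}\bigr)\mathcal E_{j-1}\le R^{-1/4}\mathcal E_{j-1}.$$
The last step uses $K^{4N+1}\le R^{17/80}$. Both $\mathcal E_0$ and the volume of $\mathcal A_k$ are $O(K^{2N})$, so
$$\int_{\mathcal A_k}|\hat\nu_k|=O(K^{2N}R^{-k/8})=O(R^{-N-1}).\tag{6}$$

*Density.* Fix a Schwartz function $\psi$ whose Fourier transform is $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$. Put $\psi_t(v)=t^{-N}\psi(v/t)$, and let
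$$F_1=\nu_k*\psi_K,\qquad F_2=\nu_k*\psi_{K^{-2}}.$$
The transform of $F_1-F_2$ is supported in $\mathcal A_k$. So (6) gives $\|F_1-F_2\|_\infty=O(R^{-N-1})$.

We have $\int F_1=1$, and the integral of $|F_1|$ outside a ball of radius $O(R)$ is at most $1/2$. Hence $\|F_1\|_\infty=\Omega(R^{-N})$. Let $v_*$ maximize $|F_1|$. Since $F_1$ has frequencies at most $2/K$, Bernstein's inequality gives $|\nabla F_1|=O(\|F_1\|_\infty/K)$. So $|F_1|$, and therefore $|F_2|$, is $\Omega(R^{-N})$ within $\sqrt K$ of $v_*$.

On the other hand, if $v$ is farther than $1/K$ from $\operatorname{supp}\nu_k$, then
$$|F_2(v)|\le K^{2N}\sup_{|x|\ge K}|\psi(x)|=O(R^{-N-1}).$$
Thus every point within $\sqrt K$ of $v_*$ is within $1/K$ of the support. In particular, $v_*=O(R)$. ∎

### A.3 Proof of Theorem 3.3

For an orientation-preserving diffeomorphism $W$, let $J_W=DW/(\det DW)^{1/d}$ be its normalized Jacobian. It obeys the chain rule, and takes values in $G$ for compositions of our flows.

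Lift $W$ to $\mathbb R^d\times G$ by $\hat W(x,g)=(W(x),J_W(x)g)$. The flow of a field $X$ lifts to the flow of $(X(x),DX(x)^\circ g)$, and this lifting preserves brackets. So the jet condition says that lifted brackets with lengths in some range $[2,s]$ span the tangent space at $(y,I)$.

**Moving coordinates.** Apply Lemma A.3 to the lifted fields, with $q=2$ and radius $h^{1/50}$. This gives a word $w_0$ of duration $\tau=O(h^{1/(50s)})$. Put $B=(2k+2)^2$, let $r$ be the largest integer with $B^r\le h^{-1/(100s)}$, and let $L=1+B+\cdots+B^r$. We reserve $L$ *blocks*, each of duration $\tau$, at the end of the action. Their total duration $L\tau$ tends to $0$.

For $0\le i\le L$, put $\Phi_i(z)=w_0^{-(L-i)}(y+z)$. If a word $w$ occupies blocks $i+1,\ldots,j$, we call
$$W=\Phi_j^{-1}\circ w\circ\Phi_i$$
a *map of that run of blocks*. Concatenating words composes their maps. Uniformly over all such maps, $DW=I+o(1)$ and $D^2W=O(1)$.

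We use the Frobenius norm on $G$ and $\mathfrak g$. Let $P(\ell,\rho,\delta,\eta)$ be the following statement.

> For every run of $\ell$ consecutive blocks, all $|z|,|z'|\le\rho$, and all $g\in G$ with $|g-I|\le\rho$, some map $W$ of that run satisfies $|W(z)-z'|\le\delta$ and $|J_W(z)-g|\le\eta$.

We say that such a $W$ *realizes* $(z,z',g)$. We abbreviate $P(\ell,R^{-1/8},R^{-5},R^{-3})$ to $P(\ell,R)$.

**The base case.** We claim that $P(1,R_0)$ holds for $R_0=h^{-1/5}$. Consider block $i$. The points $\hat\Phi_{i-1}(z,I)$ and $\hat\Phi_{i-1}(z',g)$ are close to $(y,I)$, and the distance between them is $O(h^{1/40})\le h^{1/50}$. By Lemma A.3, some word takes the first point to within $O(h^2)$ of
$$\hat w_0\hat\Phi_{i-1}(z',g)=\hat\Phi_i(z',g).$$
Applying $\hat\Phi_i^{-1}$ leaves an error $O(h^2)\le R_0^{-5}$, as required.

**Lemma A.5:** *Put $\gamma=\varepsilon/10$. For small $h$ and all $R\ge R_0$, the statement $P(\ell,R)$ implies $P(B\ell,R^{1+\gamma})$.*

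**Proof:** We improve the Jacobian first and then the position. Each step starts from a statement $P(\ell,\rho,\delta,\eta)$ with $\rho=\Theta(R^{-1/8})$. It multiplies $\ell$ by $2k+2$ and divides $\rho$ by a large constant $C_1$ depending only on $d$.

*Spread matrices.* Let $M=\exp\beta$, where $\beta$ is uniform in the ball of radius $\rho/C_1$ in $\mathfrak g$. We check that both $M$ acting on $\mathbb R^d$ and $\mathrm{Ad}_M:v\mapsto MvM^{-1}$ acting on $\mathfrak g$ are spread. The norm bounds are clear.

The algebra $\mathfrak g$ is closed under transposition. For a unit vector $\xi$, the derivatives at $\beta=0$ of $M^\top\xi$ and $\mathrm{Ad}_M^\top\xi$ are, respectively,
$$\beta\mapsto\beta^\top\xi\qquad\text{and}\qquad\beta\mapsto[\beta^\top,\xi].$$
The first map is onto $\mathbb R^d$. The second has rank at least $2$, because the form $\operatorname{tr}([\xi,\beta]\beta')=\operatorname{tr}(\xi[\beta,\beta'])$ is alternating, and is nonzero since $[\mathfrak g,\mathfrak g]=\mathfrak g$.

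By compactness of the unit sphere, each $\xi$ has a two-dimensional plane in $\mathfrak g$ on which the derivative is bounded below, with a uniform constant. Within our small ball, the map is then uniformly bi-Lipschitz along each translate of that plane. By Fubini's theorem, the probability in (2) is $O((R\rho)^{-2})=O(R^{-7/4})$, which is small enough.

*The common construction.* Fix $z,z',g$ with $|z|,|z'|,|g-I|\le\rho/C_1$. Split a run of $(2k+2)\ell$ blocks into subruns of $\ell$ blocks, numbered $0,\ldots,2k+1$.

- On subrun $0$, realize $(z,0,I)$.
- On subrun $2j-1$, where $1\le j\le k$, fix for each value of $M$ a map $V_{j,M}$ realizing $(0,0,M)$.
- On subrun $2j$, use one of a family of maps $U_{j,b}$, with $|b|\le R$, specified below. This family does not depend on $M$.
- On subrun $2k+1$, use a closing map $W$, also specified below.

Write $\Pi_j=M_j\cdots M_1$. We have $|\Pi_k-I|=O(\rho/C_1)$, so the triples that we ask $W$ to realize will be in range if $C_1$ is large.

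*Step 1: the Jacobian.* Here $\delta=R^{-5}$ and $\eta=R^{-3}$. For $b\in\mathfrak g$, let $U_{j,b}$ realize $(0,0,\exp(2\eta b))$.

After subrun $0$, the image of $z$ stays within $O(\delta)$ of $0$ until the closing map. So evaluating each later Jacobian at $0$ causes an error $O(\delta)$.

After subrun $2j-1$ or $2j$, write the accumulated normalized Jacobian as $\exp(2\eta v)\Pi_j$, with $v\in\mathfrak g$. After subrun $0$ it is $\exp(2\eta v_0)$, with $|v_0|\le1$. We also have
$$J_{V_{j,M}}(0)=\exp(2\eta b')M,\qquad J_{U_{j,b}}(0)=\exp(2\eta b''),$$
where $|b'|\le1$ and $|b''-b|\le1$. For $v=O(R)$, these two kinds of maps therefore act by
$$v\mapsto\mathrm{Ad}_Mv+b'\qquad\text{and}\qquad v\mapsto v+b'',$$
up to errors $O(\eta R^2+\delta/\eta)=O(1/R)$. The second family is a net. Lemma A.4 supplies $M_1,\ldots,M_k$ and $v_*$.

Put $g_*=\exp(2\eta v_*)\Pi_k$, and let $W$ realize $(0,z',gg_*^{-1})$. Then
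$$J_W(0)^{-1}g=\exp(2\eta v)\Pi_k\quad\text{for some }v\text{ with }|v-v_*|=O(1)\le\sqrt K .$$
By Lemma A.4, we can choose the maps $U_{j,b}$ so that the Jacobian accumulated before $W$ is within $O(\eta/K)$ of this matrix. The whole composition then has normalized Jacobian $g+O(\eta/K)$ at $z$, and sends $z$ to $z'+O(\delta)$. This proves
$$P\bigl((2k+2)\ell,\ R^{-1/8}/C_1,\ CR^{-5},\ CR^{-3}/K\bigr)\tag{7}$$
for a constant $C$.

*Step 2: the position.* Repeat the common construction starting from (7), so that now $\delta=CR^{-5}$ and $\eta=CR^{-3}/K$. For $b\in\mathbb R^d$, let $U_{j,b}$ realize $(0,\delta b,I)$.

Write the current position as $\delta v$, so that $|v_0|\le1$ after subrun $0$. For $v=O(R)$, Taylor expansion at $0$ shows that $V_{j,M}$ and $U_{j,b}$ act by
$$v\mapsto tMv+b'\qquad\text{and}\qquad v\mapsto\lambda v+b'',$$
up to errors $O(\eta R+\delta R^2)=O(1/R)$. Again $|b'|\le1$ and $|b''-b|\le1$. The numbers $t,\lambda\in[1/2,2]$ are the $d$th roots of the Jacobian determinants at $0$. We cannot control them, but Lemma A.4 allows them to be arbitrary. It again supplies $M_1,\ldots,M_k$ and $v_*$.

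Let $W$ realize $(\delta v_*,z',g\Pi_k^{-1})$. Then $W^{-1}(z')=\delta v$ with $|v-v_*|\le2$. So we can choose the maps $U_{j,b}$ to arrive within $O(\delta/K)$ of $W^{-1}(z')$. The whole composition sends $z$ to $z'+O(\delta/K)$. All intermediate positions are $O(\delta R)$, so its normalized Jacobian at $z$ is $g+O(\eta+\delta R)=g+O(\eta)$. This proves
$$P\bigl(B\ell,\ R^{-1/8}/C_1^2,\ O(R^{-5-\varepsilon}),\ O(R^{-3-\varepsilon})\bigr).$$
For large $R$, this implies $P(B\ell,R^{1+\gamma})$. ∎

**Completing the proof.** By induction, $P(B^j,R_j)$ holds for $0\le j\le r$, where $R_j=R_0^{(1+\gamma)^j}$.

The point $\Phi_0(0)$ tends to $y$, so an action of length $T-L\tau$ reaches it within $F$. By Lemma A.1, a word of that duration reaches $\Phi_0(z)$ with $|z|=O(h)\le R_0^{-1/8}$.

Now use successive runs of $1,B,\ldots,B^r$ blocks, aiming at $z'=0$ and $g=I$ each time. After run $j$, we have $|z|\le R_j^{-5}\le R_{j+1}^{-1/8}$, so the next run applies. Since $\Phi_L(z)=y+z$, the final error is at most
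$$R_r^{-5}=h^{(1+\gamma)^r}.$$
Put $c=\log(1+\gamma)/(100s\log B)$. The choice of $r$ gives $(1+\gamma)^{r+1}\ge h^{-c}$. So the error is $\exp(-\Omega(n^c\log n))$, which is at most $\exp(-n^c)$ for large $n$.

The word has length $n$, and its path stays within $o(1)$ of $F$. The same $F$, the same brackets, and the same constants serve for all targets near $y$. ∎

### A.4 Proof of Theorem 3.4

By compactness, Theorem 3.3 holds on all of $Y$ with one exponent $c$, one threshold for $n$, and one compact set $F'\subset\Omega$ containing the paths. Let $n=\lceil\log^{1/c}(2/\alpha)\rceil$, and fix $y\in Y$. For small $\alpha$, some word $a_1\cdots a_n$ with path in $F'$ ends within $\alpha/2$ of $y$. Let $x_j$ be its state after $j$ letters.

We show by induction that some $w_j\in\mathcal W_j$ ends within $\epsilon_j$ of $x_j$, where
$$\epsilon_0=0,\qquad\epsilon_{j+1}=e^{\Lambda h}\epsilon_j+\sqrt d\,\alpha/n^2,$$
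and $\Lambda$ is a Lipschitz constant for the fields $X_a$. This recurrence gives $\epsilon_j=O(\alpha/n)$ for all $j\le n$.

Given $w_j$, the last slice of $w_ja_{j+1}$ stays within $O(\alpha/n)$ of $F'$, so this extension is safe. It ends within $e^{\Lambda h}\epsilon_j$ of $x_{j+1}$. The word kept for its cube serves as $w_{j+1}$.

For small $\alpha$ we have $\epsilon_n\le\alpha/2$, so $w_n$ ends within $\alpha$ of $y$. Since $\Omega$ is bounded, level $i$ uses $O(2^m\,i\,(i^2/\alpha)^d)$ trials. Summing over $i\le n$ gives $O(n^{2d+2}\alpha^{-d})$ trials in all. ∎
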